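# Sharp Convergence Criteria for Partially Greedy and Weak Greedy Algorithms in Gaussian Time-Frequency Dictionaries

Claude

*Autonomous unpublished manuscript*

A partially greedy algorithm selects, in a large dictionary, any atom that is at least as good as the best atom of a complete sub-dictionary. Such algorithms were designed for Gaussian chirps, with the multiscale Gabor atoms as sub-dictionary. We show that the structure of this pair does not force convergence, and we determine how fast the chirp rates may grow. If $K_m\ge1$ is nondecreasing, all partially greedy algorithms whose $m$th atom has normalized chirp rate at most $K_m$ converge in $L^2(\mathbb R)$ if and only if $\sum 1/(mK_m^{1/4})=\infty$. Otherwise every signal in a dense open set admits a divergent choice of atoms. We also find the convergence criterion for weak greedy algorithms in the single-scale Gaussian Gabor dictionary of $L^2(\mathbb R^d)$, for nonincreasing weakness sequences $t_m$. For $t_m=m^{-a}$ it reads $a\le 1/(2d+2)$.

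*Key Words:* nonlinear approximation; greedy algorithms; Gaussian chirps; Gabor dictionary; theta functions; convergence.

## 1. INTRODUCTION

Let $\mathcal D$ be a complete dictionary of unit vectors, or *atoms*, in a Hilbert space. Matching Pursuit [13] and its variants expand a vector $R_1$ by forming the residuals

$$R_{m+1}=R_m-\langle R_m,g_m\rangle g_m,\qquad g_m\in\mathcal D. \tag{1}$$

The expansion converges to $R_1$ when $\|R_m\|\to0$. The pure greedy algorithm takes the atom that is best correlated with $R_m$. There are two classical ways of making this search cheaper. A *weak greedy* algorithm only asks for

$$|\langle R_m,g_m\rangle|\ge t_m\sup_{g\in\mathcal D}|\langle R_m,g\rangle|, \tag{2}$$

and a *partially greedy* algorithm only asks for

$$|\langle R_m,g_m\rangle|\ge \sup_{g\in\mathcal D^*}|\langle R_m,g\rangle|, \tag{3}$$

where $\mathcal D^*\subset\mathcal D$ is a complete sub-dictionary.

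Convergence under (2) is understood when it is required for all dictionaries at once. Extending an argument of Jones [9], Temlyakov [17] showed that $\sum t_m/m=\infty$ is sufficient and that $\sum t_m^2=\infty$ is necessary. Livshitz and Temlyakov [12] proved that the first condition is necessary for nonincreasing sequences. A criterion for arbitrary sequences was found in [18] and put in closed form in [14]. The divergent examples use dictionaries built for the purpose, so they do not tell us what happens in a given one. The question for an individual dictionary is Problem 1 of Spivak and Temlyakov [15], who pose it for signals in the closed symmetric convex hull of the dictionary and solve it for bases.

Condition (3) comes from Gribonval's fast pursuit [5], where $\mathcal D$ consists of Gaussian chirps and $\mathcal D^*$ of multiscale Gabor atoms. In [4] he showed that (3) does not imply convergence, again with a specially built dictionary. He closed by asking whether the good behavior observed with chirps comes from the structure of the two dictionaries or from the rule that chooses the atoms. Two-step searches in parametric dictionaries were later compared with weak greedy algorithms in [8], under the assumption that the largest correlation is bounded below by a multiple of the norm. That assumption is not available here.

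Our aim is to obtain exact criteria in the Gaussian dictionaries themselves. Suppose that the chirp $g_m$ has scale $s_m$ and chirp rate $c_m$, with $|c_m|s_m^2\le K_m$ for a nondecreasing sequence $K_m\ge1$. We prove that (3) guarantees convergence if and only if

$$\sum_{m\ge1}\frac1{mK_m^{1/4}}=\infty. \tag{4}$$

Thus normalized chirp rates of order $(\log m)^4$ are safe, and rates of order $(\log m)^{4+\varepsilon}$ are not. In particular, the structure of the dictionaries alone does not give convergence. This is a statement about the class of all choices (3). We do not decide whether the particular interpolation rule of [5] converges without a bound on the chirp rate.

For the Gaussian Gabor dictionary of $L^2(\mathbb R^d)$ at a single scale, and nonincreasing $t_m$, we prove that (2) guarantees convergence if and only if

$$\sum_{m\ge1}\big(t_m^2\big)^{q}\Big(\frac{t_m}{m}\Big)^{1-q}=\infty,\qquad q=\frac1{2d+1}. \tag{5}$$

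The general term is a geometric mean of those of the two classical series, with a weight fixed by the dimension. On the line, $t_m=m^{-1/4}$ suffices, although no negative power of $m$ suffices for all dictionaries.

Section 2 contains the precise statements and a lemma that makes residuals follow a prescribed path. Section 3 treats chirps and Section 4 the Gabor dictionary. Section 5 gives consequences for the speed of convergence and for discrete sub-dictionaries.

## 2. GREEDY SEQUENCES AND GUIDES

We work with complex functions, and every unimodular multiple of an atom is an atom. Put

$$\varphi(x)=2^{1/4}e^{-\pi x^2},\qquad D_sf(x)=s^{-1/2}f(x/s),\qquad W(u,\xi)f(x)=e^{2\pi i\xi\cdot x}f(x-u).$$

The *chirp dictionary* $\mathcal C$ consists of the atoms $g=W(u,\xi)(e^{\pi icx^2}D_s\varphi)$ with $s>0$ and $u,\xi,c\in\mathbb R$. The *normalized chirp rate* $\kappa(g)=|c|s^2$ is invariant under dilations and time-frequency shifts. The *multiscale Gabor dictionary* is $\mathcal C^*=\{g\in\mathcal C:\kappa(g)=0\}$. Finally, let

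$$\mathcal G_d=\{W(z)\varphi^{\otimes d}:z\in\mathbb R^{2d}\}\subset L^2(\mathbb R^d).$$

The atoms of $\mathcal C^*$ and of $\mathcal G_d$ tend weakly to zero when their parameters leave every compact set. A best atom therefore always exists in these two dictionaries.

Following [4], we use the words *greedy*, *weak greedy* and *partially greedy* for sequences of residuals as well as for algorithms.

**THEOREM 2.1.** *Let $\mathcal D=\mathcal C$, $\mathcal D^*=\mathcal C^*$ and $1\le K_1\le K_2\le\cdots$. If (4) holds, every partially greedy sequence with $\kappa(g_m)\le K_m$ tends to zero. If (4) fails, there is a dense open subset of $L^2(\mathbb R)$ each element of which starts such a sequence with $\lim\|R_m\|>0$.*

**THEOREM 2.2.** *Let $\mathcal D=\mathcal G_d$ and $1\ge t_1\ge t_2\ge\cdots>0$. If (5) holds, every weak greedy sequence tends to zero. If (5) fails, some Schwartz function starts a weak greedy sequence with $\lim\|R_m\|>0$.*

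*Notations.* The letter $C$ denotes constants that may change from line to line. For a set $E$ of unit vectors, put $|f|_E=\sup_{g\in E}|\langle f,g\rangle|$. Let $[v]_E$ be the least constant such that

$$|\langle f,v\rangle|\le [v]_E\,|f|_E\quad\text{for all }f,$$

with $[v]_E=\infty$ if there is none. Then $\|v\|\le[v]_E$. If $v$ is a sum or an integral of elements of $E$, then $[v]_E$ is at most the total mass of the coefficients.

For a greedy sequence we write $a_m=|\langle R_m,g_m\rangle|$ and $A_m=a_1+\dots+a_m$. Since $\|R_{m+1}\|^2=\|R_m\|^2-a_m^2$, the inequalities of Cauchy–Schwarz and Hardy give

$$\sum a_m^2\le\|R_1\|^2,\qquad \sum \frac{a_mA_m}{m}\le2\|R_1\|^2. \tag{6}$$

In a prescribed dictionary we cannot expect to write a divergent sequence explicitly. We will write down an approximate one instead. A *guide* is a sequence of vectors $X_m$, together with sets $E_m$ of unit vectors and numbers $\delta_m$, such that

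$$X_{m+1}=X_m+v_m+w_m,\qquad |X_m|_{E_m}\le\delta_m,\qquad [v_m]_{E_m}\le\delta_m. \tag{7}$$

Up to the errors $w_m$, a guide moves along atoms that are almost orthogonal to it. We say that step $m$ of a greedy sequence *follows the guide* if

$$|R_m|_{E_m}\le2a_m,\qquad |\langle X_m,g_m\rangle|\le\delta_m+a_m/4. \tag{8}$$

The second condition is automatic when $g_m\in E_m$.

**LEMMA 2.1.** *If steps $p,\dots,n-1$ follow the guide, then*

$$\|R_n-X_n\|\le\|R_p-X_p\|+6\Big(\sum_{m=p}^{n-1}\delta_m^2\Big)^{1/2}+\sum_{m=p}^{n-1}\|w_m\|. \tag{9}$$

*Proof.* By (1) and (8),

$$\begin{aligned}\|R_{m+1}-X_m\|^2&=\|R_m-X_m\|^2-a_m^2+2\operatorname{Re}\big(\langle R_m,g_m\rangle\langle g_m,X_m\rangle\big)\\&\le\|R_m-X_m\|^2-a_m^2/2+2a_m\delta_m.\end{aligned}$$

Also $|R_{m+1}-X_m|_{E_m}\le3a_m+\delta_m$. Hence

$$\begin{aligned}\|R_{m+1}-X_m-v_m\|^2&\le\|R_m-X_m\|^2-a_m^2/2+8a_m\delta_m+3\delta_m^2\\&\le\|R_m-X_m\|^2+36\delta_m^2.\end{aligned}$$

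Subtracting $w_m$ increases the norm by at most $\|w_m\|$, and (9) follows by induction. ∎

That many small projections can turn a vector with little loss of norm is an old observation, used in [4, 11, 12]. The quadratic estimate above is in the spirit of Blackwell's approachability argument [2].

## 3. THE DICTIONARY OF CHIRPS

We begin with the sufficiency of (4). It combines the argument of [9, 17] with the following estimate.

**LEMMA 3.1.** *If $K\ge1$ and $\kappa(g)\le K$, then $[g]_{\mathcal C^*}\le3K^{1/4}$.*

*Proof.* By invariance we may take $g=2^{1/4}e^{-\pi ax^2}$ with $a=1\pm i\kappa(g)$. Let $b=|a|$ and $h=(2b)^{1/4}e^{-\pi bx^2}\in\mathcal C^*$. Then

$$|\langle g,h\rangle|^2=\frac{2\sqrt b}{|a+b|}\ge b^{-1/2}.$$

The function $V(z)=\langle g,W(z)h\rangle$ satisfies $\int|V|^2=1$ and $g=\int V(z)W(z)h\,dz$ [6, Chap. 3]. Moreover $|V|=|\langle g,h\rangle|e^{-Q}$ for a positive definite quadratic form $Q$ on $\mathbb R^2$. Since $\int e^{-Q}=2\int e^{-2Q}$, we get $\int|V|=2/|\langle g,h\rangle|\le2b^{1/4}\le3K^{1/4}$. ∎

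*Proof of Theorem 2.1, sufficiency.* Expand $R_n$ by (1) and take the inner product with $R_n$. By (3) and Lemma 3.1,

$$\|R_n\|^2\le|\langle R_n,R_1\rangle|+3K_n^{1/4}a_nA_n. \tag{10}$$

As $|R_n|_{\mathcal C^*}\le a_n\to0$, the bounded sequence $R_n$ tends weakly to zero. By (4) and (6), $\liminf K_n^{1/4}a_nA_n=0$. The nonincreasing sequence $\|R_n\|$ therefore tends to zero. ∎

For the converse we build a guide from a comb of parallel chirps. We first stretch each tooth of the comb. An identity for theta functions then shows that the stretched comb is close to a comb with more teeth, in another direction and with a smaller normalized chirp rate. The operation can then be repeated.

Let $\psi_n=(n!)^{-1/2}\mathrm{He}_n(2\sqrt\pi x)\varphi$ be the orthonormal Hermite functions, and put $\psi=\psi_2$. Let $Tf=-xf'-f/2$, so that $r\partial_rD_r=D_rT$. The next lemma says that $\psi$ can be stretched using only chirps orthogonal to it.

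**LEMMA 3.2.** *There is a family $\Gamma\subset\mathcal C$, with parameters in a compact set, such that $\psi\perp\Gamma$ and $[T\psi]_\Gamma<\infty$.*

*Proof.* The function $T\psi$ is $\varphi$ times an even polynomial of degree four, and it is orthogonal to $\psi$. It thus lies in the span of $\psi_0$ and $\psi_4$.

Let $\gamma$ be the atom proportional to $e^{-3\pi(x-b)^2}$, where $b^2=2/(9\pi)$. Under the probability density proportional to $\gamma\varphi$, the variable $Y=2\sqrt\pi x$ is normal, with variance $1/2$ and squared mean $1/2$. Therefore

$$\mathbb E(Y^2-1)=0,\qquad \mathbb E(Y^4-6Y^2+3)=-1/2.$$

So $\gamma$ is orthogonal to $\psi_2$, but not to $\psi_0$ or $\psi_4$.

The fractional Fourier transforms $F_\theta:\psi_n\mapsto e^{-in\theta}\psi_n$ map Gaussian chirps to Gaussian chirps, with parameters continuous in $\theta$ [3, Chap. 4]. Take $\Gamma=\{F_\theta\gamma:0\le\theta\le2\pi\}$. It is orthogonal to $\psi$, and we conclude by applying

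$$\langle\gamma,\psi_n\rangle\psi_n=\frac1{2\pi}\int_0^{2\pi}e^{in\theta}F_\theta\gamma\,d\theta$$

with $n=0$ and $n=4$. ∎

Fix $\alpha=2+\sqrt3$ and $\beta=1/(2\sqrt3)$, so that $\alpha+1/\alpha=4$ and $\beta-1/\alpha=\beta/\alpha^2$. Put $U=e^{i\pi/4}D_\alpha$ and

$$e_n(x)=e^{\pi i\beta x^2+2\pi inx+\pi i\alpha n^2},\qquad n\in\mathbb Z.$$

For $r,N\ge1$, our combs are

$$X(r,N)=(D_r\psi)\,Q_N,\qquad Q_N=N^{-1/2}\sum_{n\in\mathbb Z}\varphi(n/N)\,e_n. \tag{11}$$

The following lemma is a form of the Hardy–Littlewood renormalization of theta sums [7] at a quadratic irrational.

**LEMMA 3.3.** *Let $\sigma=\alpha/(\alpha+iN^{-2})$ and $\varphi_\sigma(y)=2^{1/4}\sigma^{1/2}e^{-\pi\sigma y^2}$. Then*

$$Q_N(\alpha x)=e^{i\pi/4}(\alpha N)^{-1/2}\sum_n\varphi_\sigma\Big(\frac{n-\alpha x}{\alpha N}\Big)e_n(x). \tag{12}$$

*The tempered distribution $\Theta=\sum_ne_n$ satisfies $U\Theta=\Theta$ and $\sup_{g\in\mathcal C^*}|\langle\Theta,g\rangle|<\infty$.*

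*Proof.* For $\tau=\alpha+iN^{-2}$, Poisson's formula reads

$$\sum_ne^{\pi i\tau n^2+2\pi inx}=(-i\tau)^{-1/2}\sum_ne^{-\pi i(x-n)^2/\tau}.$$

We have $i/\tau=i/\alpha+\sigma/(\alpha N)^2$, and the choice of $\alpha$ and $\beta$ gives

$$e^{\pi i\beta x^2}e^{-\pi i(x-n)^2/\alpha}=e_n(x/\alpha).$$

Substituting these identities and replacing $x$ by $\alpha x$ gives (12).

Multiply (12) by $N^{1/2}$ and let $N\to\infty$. The Gaussian weights on both sides tend to $2^{1/4}$, and they are uniformly bounded together with their first two derivatives in $x$. Against a Schwartz function the $n$th terms are thus uniformly $O(n^{-2})$, by two integrations by parts. In the limit $\Theta(\alpha x)=e^{i\pi/4}\alpha^{-1/2}\Theta(x)$, which is $U\Theta=\Theta$.

Since $U$ preserves $\mathcal C^*$, it remains to bound $\langle\Theta,g\rangle$ for $g=W(u,\xi)D_s\varphi$ with $1\le s\le\alpha$. For these atoms $|\langle e_n,g\rangle|\le C(1+|n+\beta u-\xi|)^{-2}$, and the sum over $n$ is uniformly bounded. ∎

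Let

$$E(r)=\mathcal C^*\cup\{e_nD_r\gamma:n\in\mathbb Z,\ \gamma\in\Gamma\}.$$

There is a constant $C_1$ such that $\kappa(g)\le C_1r^2$ for all $r\ge1$ and $g\in E(r)$.

**PROPOSITION 3.1.** *We have $\|X(r,N)\|\to1$ as $r,N\to\infty$. Moreover, for $r,N\ge1$ and $h\ge0$:*

*(a) $|X(r,N)|_{E(r)}\le C(rN)^{-1/2}$;*

*(b) $X(e^hr,N)=X(r,N)+v+w$, with $[v]_{E(r)}\le ChN^{1/2}$ and $\|w\|\le Ch^2$;*

*(c) $\|X(\alpha r,N)-UX(r,\alpha N)\|\le Cr/N$.*

*Proof.* For $f\in\{\psi\}\cup\Gamma$ and $n\ne n'$,

$$|\langle e_nD_r\psi,e_{n'}D_rf\rangle|=\big|\widehat{\psi\bar f}\,(r(n'-n))\big|\le Cr^{-2}|n-n'|^{-2}.$$

Taking $f=\psi$ gives $\|X(r,N)\|^2=(1+O(r^{-2}))N^{-1}\sum\varphi(n/N)^2\to1$. For $f\in\Gamma$ the diagonal term vanishes, so $|\langle X(r,N),e_nD_rf\rangle|\le Cr^{-2}N^{-1/2}$. This proves (a) for these atoms.

To treat $\mathcal C^*$, insert in (11) the formulas

$$\psi(x/r)=\int\hat\psi(\eta)e^{2\pi i\eta x/r}d\eta,\qquad \varphi(n/N)=\int\varphi(y)e^{-2\pi iny/N}dy.$$

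Since $\sum_ne^{-2\pi inu}e_n=e^{-\pi i\beta u^2}W(u,\beta u)\Theta$, we obtain, as distributions,

$$X(r,N)=(rN)^{-1/2}\iint\hat\psi(\eta)\varphi(y)\,e^{-\pi i\beta y^2/N^2}\,W\Big(\frac yN,\frac{\beta y}N+\frac\eta r\Big)\Theta\;dy\,d\eta.$$

The dictionary $\mathcal C^*$ is invariant under time-frequency shifts, so Lemma 3.3 completes the proof of (a).

For (b) and (c) we use the inequality

$$\Big\|\sum_ne_nf_n\Big\|^2\le C\sum_n\big(\|f_n\|^2+\|f_n'\|^2\big). \tag{13}$$

To prove it, remove the common chirp, take Fourier transforms, and apply Cauchy–Schwarz with the weights $1+(\xi-n)^2$.

In (b) take $v=h(D_rT\psi)Q_N$. Then

$$[v]_{E(r)}\le h[T\psi]_\Gamma\, N^{-1/2}\sum_n\varphi(n/N)\le ChN^{1/2}.$$

The second derivative of $X(e^hr,N)$ in $h$ is $(D_{e^hr}T^2\psi)Q_N$. Its norm is uniformly bounded by (13), and Taylor's formula bounds $w$.

For (c), formula (12) gives

$$U^{-1}X(\alpha r,N)-X(r,\alpha N)=(\alpha N)^{-1/2}\sum_ne_n\,\Delta_n\,D_r\psi,$$

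where

$$\Delta_n(x)=\varphi_\sigma\Big(\frac{n-\alpha x}{\alpha N}\Big)-\varphi\Big(\frac n{\alpha N}\Big).$$

Here $\operatorname{Re}\sigma\ge1/2$ and $\sigma=1+O(N^{-2})$. Bounding Riemann sums, we find $N^{-1}\sum|\Delta_n(0)|^2\le CN^{-4}$ and $N^{-1}\sum|\Delta_n'(x)|^2\le CN^{-2}$ for all $x$. Integration gives $N^{-1}\sum|\Delta_n(x)|^2\le C(1+x^2)N^{-2}$. By (13), the square of the norm in (c) is at most

$$CN^{-2}\int(1+x^2)\big(|D_r\psi|^2+|(D_r\psi)'|^2\big)dx\le Cr^2N^{-2}.\qquad∎$$

We can now assemble the guide. As in the example of [12], each stage multiplies the number of pieces of the residual by a fixed factor, at a small cost in energy.

*Proof of Theorem 2.1, necessity.* Assume that (4) fails, and put

$$\rho_j=\Big(\frac{K_{2^j}}{64C_1}\Big)^{1/2},\qquad r_k=\min_{0\le j\le k}2^{k-j}\rho_j.$$

Then $r_k\le\rho_k$ and $r_k\le r_{k+1}\le2r_k$. By Cauchy condensation,

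$$\sum_kr_k^{-1/2}\le\sum_j\rho_j^{-1/2}\sum_{k\ge j}2^{-(k-j)/2}<\infty.$$

In particular $r_k\to\infty$, and we only consider $k$ with $r_k\ge1$. Since $\alpha>2$, we also have $\sum r_k\alpha^{-k}<\infty$.

*The guide.* Let $n_k=\lceil\alpha^kr_k^{1/2}\rceil$ and $h_k=n_k^{-1}\log(\alpha r_{k+1}/r_k)\le3/n_k$. Stage $k$ consists of the $n_k$ vectors and sets

$$X_m=U^kX(r,\alpha^k),\qquad E_m=U^kE(r),\qquad r=r_ke^{jh_k},\quad 0\le j<n_k.$$

Here $r\le8r_k$, so the atoms of $E_m$ satisfy $\kappa\le K_{2^k}$.

By parts (a) and (b) of Proposition 3.1, conditions (7) hold with $\delta_m=C(r_k\alpha^k)^{-1/2}$. The last step of the stage leads to $U^kX(\alpha r_{k+1},\alpha^k)$. By part (c), this is within $Cr_k\alpha^{-k}$ of the first vector of stage $k+1$, and we include the difference in $w_m$. Thus

$$\sum_{\text{stage }k}\delta_m^2\le Cr_k^{-1/2},\qquad \sum_{\text{stage }k}\|w_m\|\le Cr_k\alpha^{-k}. \tag{14}$$

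Run the stages $k\ge k_0$ consecutively, starting at the index $M=2^{k_0}$. Since $n_k\ge2^k$, stage $k$ only uses indices $m\ge2^k$. Hence $\kappa\le K_m$ on $E_m$. As $\mathcal C^*\subset E_m$, we can always choose $g_m\in E_m$ with

$$a_m\ge\max\big(|R_m|_{\mathcal C^*},\tfrac12|R_m|_{E_m}\big).$$

This step is partially greedy, respects the bound $K_m$, and follows the guide.

For large $k_0$, all $\|X_m\|$ lie in $[3/4,2]$, and by (14) the last two terms of (9) add up to at most $1/4$. Multiplying the guide by any $\varepsilon>0$, we conclude that

$$\|R_M-\varepsilon X_M\|\le\varepsilon/4\quad\Longrightarrow\quad\|R_m\|\ge\varepsilon/4\ \text{ for all }m. \tag{15}$$

*The first steps.* Fix $\varepsilon>0$ and a finite combination $f$ of atoms of $\mathcal C^*$, and let $B=[f]_{\mathcal C^*}$. Take any

$$R_1=f+\varepsilon X_M+e,\qquad\|e\|<\varepsilon/8,$$

and use the pure greedy algorithm in $\mathcal C^*$ for $m<M$. We show that the hypothesis of (15) holds for large $k_0$, uniformly in $e$.

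Put $S_n=R_n-\varepsilon X_M$ and $\delta=|\varepsilon X_M|_{\mathcal C^*}\le C\varepsilon\alpha^{-k_0/2}$. Then $\delta\sqrt M\to0$ as $k_0\to\infty$. Expanding $S_n$ by (1), we get

$$\|S_n\|^2\le\frac\varepsilon8\|S_n\|+(a_n+\delta)(B+A_n),\qquad n<M.$$

The norm of $R_1$ is bounded independently of $k_0$. By (6), so is $\sum_{n<M}a_n(B+A_n)/n$. Hence some $n<M$ satisfies $a_n(B+A_n)\le C/\log M$. Also $A_n\le C\sqrt M$, so $\delta(B+A_n)\to0$. For this $n$ we obtain $\|S_n\|\le\varepsilon/8+o(1)$.

The steps from $n$ to $M-1$ follow the constant guide $\varepsilon X_M$, with the set $\mathcal C^*$ and the number $\delta$. By Lemma 2.1,

$$\|S_M\|\le\|S_n\|+6\delta\sqrt M\le\varepsilon/4$$

for large $k_0$. Every point of the open ball with center $f+\varepsilon X_M$ and radius $\varepsilon/8$ therefore starts a divergent sequence. As $f$ and $\varepsilon$ vary, the union of these balls is dense. ∎

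## 4. THE GABOR DICTIONARY

In this section $\mathcal G=\mathcal G_d$. The general term of (5) is $t_m^{1+q}m^{q-1}$. The sufficiency of (5) comes from a bound on the speed at which the residual can spread in phase space.

*Proof of Theorem 2.2, sufficiency.* The map $Vf(z)=\langle f,W(z)\varphi^{\otimes d}\rangle$ is an isometry into $L^2(\mathbb R^{2d})$. If $g_m$ is centered at $z_m$, then $|Vg_m(z)|=e^{-\pi|z-z_m|^2/2}$. By (2), $|VR_m|\le a_m/t_m$, and so

$$\big||VR_{m+1}|^2-|VR_m|^2\big|\le3\,\frac{a_m^2}{t_m}\,|Vg_m|.$$

Let $\ell_L(z)=\min(|z|/L,1)$ and $J_L(f)=\int\ell_L|Vf|^2$. The weight $\ell_L$ has Lipschitz constant $1/L$, so

$$\begin{aligned}J_L(R_{m+1})-J_L(R_m)&=-\ell_L(z_m)a_m^2+\int\big(\ell_L-\ell_L(z_m)\big)\big(|VR_{m+1}|^2-|VR_m|^2\big)\\&\le\frac CL\,\frac{a_m^2}{t_m}.\end{aligned}$$

Put $L_m=1+\sum_{k<m}a_k^2/t_k$. Summation gives $J_{BL_m}(R_m)\le J_B(R_1)+C/B$ for every $B>0$.

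Suppose that $\eta=\lim\|R_m\|^2>0$, and fix $B$ so large that this last bound is at most $\eta/2$. The ball $|z|\le BL_m$ then carries a mass at least $\eta/2$ of $|VR_m|^2$. Hence $|R_m|_{\mathcal G}^2\ge bL_m^{-2d}$ for some constant $b>0$, and

$$L_{m+1}^{2d+1}-L_m^{2d+1}\ge L_m^{2d}\,a_m^2/t_m\ge bt_m.$$

It follows that $L_{m+1}\ge(bmt_m)^q$.

Fix $M$, and let $\tau_m=t_m$ for $m\le M$ and $\tau_{M+1}=0$. Two summations by parts give

$$\begin{aligned}t_1+\sum_{m\le M}a_m^2&=\sum_{m\le M}(\tau_m-\tau_{m+1})L_{m+1}\\&\ge\frac{b^q}{1+q}\sum_{m\le M}m^q\big(\tau_m^{1+q}-\tau_{m+1}^{1+q}\big)\ge\frac{qb^q}{1+q}\sum_{m\le M}t_m^{1+q}m^{q-1}.\end{aligned}$$

The left side is bounded by (6), which contradicts (5). ∎

For the converse we need a path that spreads at the largest possible speed. We move a lattice of atoms around a small circle and carry along a vector orthogonal to it, by Kato's parallel transport [10]. Each turn multiplies the Zak transform of the vector by a geometric phase [1], and this phase causes dispersion.

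**PROPOSITION 4.1.** *There are a constant $C_0\ge1$ and a $C^2$ path $X(s)$, $s\ge1$, of Schwartz functions on the unit sphere of $L^2(\mathbb R^d)$ with the following properties. If $Z(s)=\{g\in\mathcal G:g\perp X(s)\}$, then*

$$|X(s)|_{\mathcal G}+|X'(s)|_{\mathcal G}\le C_0s^{-d},\qquad [X'(s)]_{Z(s)}\le C_0s^d, \tag{16}$$

$$C_0^{-1}\le\|X'(s)\|\le C_0,\qquad\|X''(s)\|\le C_0. \tag{17}$$

*Proof.* We first take $d=1$.

*The Zak transform.* For $\theta=(y,\eta)\in(0,1)^2$ and $j=0,1$, put

$$(\mathcal Zf)_j(\theta)=\sum_{n\equiv j\ (\mathrm{mod}\ 2)}f(y+n)e^{-\pi in\eta}.$$

By Parseval's identity, this vector Zak transform (compare [19]) is unitary from $L^2(\mathbb R)$ onto $L^2((0,1)^2;\mathbb C^2)$. For integers $k,l$, it turns $W(2k,l)$ into multiplication by $e^{2\pi i(ly-k\eta)}$.

Write $g_z=W(u,\xi)\varphi$ for $z=u+i\xi$, and $\zeta(\theta)=y+i\eta/2$. Expanding the square gives

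$$\mathcal Zg_z(\theta)=2^{1/4}e^{-\pi u^2-\pi y^2+2\pi yz}\,(\vartheta_0,\vartheta_1)(z-\zeta(\theta)),\qquad\vartheta_j(w)=\sum_{n\equiv j\ (\mathrm{mod}\ 2)}e^{-\pi n^2+2\pi nw}.$$

The quotient $\mu=\vartheta_1/\vartheta_0$ satisfies $\mu(w+1)=1/\mu(w)$ and $\mu(w+i/2)=-\mu(w)$. It is therefore a nonconstant elliptic function. So is $\mu'$, which thus has a zero $w_0$, of some order $\nu\ge1$. Near $w_0$, the function

$$\Omega=\frac{|\mu'|^2}{(1+|\mu|^2)^2}$$

is $|w-w_0|^{2\nu}$ times a smooth positive function. Its Hessian is consequently positive definite in a punctured neighborhood of $w_0$. In that neighborhood choose an open disc $\Delta$, with center $w_1$, on which $\vartheta_0\mu'\ne0$ and $\mu$ is injective.

*The path.* On $\Delta$, the unit vector $p=(1+|\mu|^2)^{-1/2}(-\bar\mu,1)$ is orthogonal to $(\vartheta_0,\vartheta_1)$. Differentiation gives

$$\langle dp,p\rangle=-i\lambda,\qquad\lambda=\frac{\operatorname{Im}(\bar\mu\,d\mu)}{1+|\mu|^2},\qquad d\lambda=2\Omega\,dA,$$

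where $dA$ is the area form.

Let $\theta_0=(\frac12,\frac12)$, $z_0=w_1+\zeta(\theta_0)$ and $z(s)=z_0+\varepsilon e^{is}$. Choose $\varepsilon>0$ small, and a smooth function $\chi$ of unit $L^2$ norm supported near $\theta_0$. We require that the closed disc $\Delta_\theta$, with center $z_0-\zeta(\theta)$ and radius $\varepsilon$, lie in $\Delta$ for all $\theta\in\operatorname{supp}\chi$.

Let $\Phi(\theta,s)$ be the integral of $\lambda$ along $\sigma\mapsto z(\sigma)-\zeta(\theta)$, $0\le\sigma\le s$. Define $X(s)$ by

$$\mathcal ZX(s)(\theta)=\chi(\theta)P(\theta,s),\qquad P(\theta,s)=e^{i\Phi(\theta,s)}p(z(s)-\zeta(\theta)).$$

This is a unit vector. It is a Schwartz function, because $\mathcal ZX(s)$ is smooth with compact support in the open square.

The choice of $\Phi$ gives $\langle\partial_sP,P\rangle=0$. Since we are in $\mathbb C^2$, it follows that

$$P\perp\mathcal Zg_{z(s)},\qquad\partial_sP\in\mathbb C\,\mathcal Zg_{z(s)}. \tag{18}$$

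The inner product with $(1+|\mu|^2)^{-1/2}(1,\mu)$ shows that $|\partial_sP|=\varepsilon\sqrt\Omega$, which is bounded below.

By Stokes' formula, $\Phi(\theta,s)-s\omega(\theta)$ is $2\pi$-periodic in $s$, where

$$\omega(\theta)=\frac1\pi\int_{\Delta_\theta}\Omega\,dA.$$

Thus $P$ is $e^{is\omega}$ times a smooth function that is periodic in $s$, and (17) follows. The Hessian of $\omega$ is positive definite on $\operatorname{supp}\chi$, because that of $\Omega$ is positive definite on $\Delta$.

*The estimates.* Let $b$ range over smooth functions supported in $\operatorname{supp}\chi$, with uniform bounds on each derivative. The Fourier coefficients $c_n$, $n\in\mathbb Z^2$, of $e^{is\omega}b$ satisfy

$$\sup_n|c_n|\le C/s,\qquad\sum_n|c_n|\le Cs\qquad(s\ge1). \tag{19}$$

The first bound is the stationary phase estimate in two variables for a nonsingular Hessian, which is uniform in the linear part of the phase [16, Chap. VIII]. For the second, Parseval's identity gives $\sum(1+|n|^2/s^2)^2|c_n|^2\le C$, and we apply Cauchy–Schwarz.

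Up to a phase, every atom is $W(2k,l)g_z$ with $z\in[0,2]+i[0,1]$. Its inner products with $X(s)$ and $X'(s)$ are Fourier coefficients of functions $e^{is\omega}b$ as above. This gives the first part of (16).

By (18), all the atoms $W(2k,l)g_{z(s)}$ belong to $Z(s)$, and $\mathcal ZX'(s)=e^{is\omega}b\,\mathcal Zg_{z(s)}$ with $b$ as above. Expanding $e^{is\omega}b$ in a Fourier series writes $X'(s)$ as a sum of these atoms, with coefficients of total mass at most $Cs$. This is the second part of (16).

*Higher dimensions.* Since $\mu$ is injective on $\Delta$, the vectors $\mathcal Zg_{z(0)}$ and $\mathcal Zg_{z(\pi)}$ form a basis of $\mathbb C^2$ at each point of $\operatorname{supp}\chi$. Decomposing $P$ in this basis and using (19), we see that $X(s)$ is also a sum of atoms with total mass at most $Cs$.

Now take the path $X(s)^{\otimes d}$. The atoms of $\mathcal G_d$ are tensor products of atoms of $\mathcal G_1$, which gives the first part of (16). The derivative is a sum of $d$ orthogonal terms $X\otimes\dots\otimes X'\otimes\dots\otimes X$, and (17) follows from the case $d=1$. Each of these terms is a sum of atoms with total mass at most $Cs^d$. Each atom used has a factor orthogonal to $X(s)$, and is therefore orthogonal to $X(s)^{\otimes d}$. ∎

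We must still check that a step can follow this path while satisfying (2). The curvature of the path provides a suitable atom.

**LEMMA 4.1.** *Let $\varepsilon_0=1/(4C_0^4)$. There is $B\ge C_0$ with the following property. Let $s\ge1$, $0<t\le1$ and $\|R-X(s)\|\le\varepsilon_0$, and put*

$$\delta=Bts^{-d},\qquad E=\{g\in\mathcal G:|\langle X(s),g\rangle|\le\delta\}.$$

*Then there is $g\in\mathcal G$ for which $a=|\langle R,g\rangle|$ satisfies*

$$a\ge t|R|_{\mathcal G},\qquad|R|_E\le2a,\qquad|\langle X(s),g\rangle|\le\delta+a/4.$$

*Proof.* If $|R|_{\mathcal G}\ge4C_0s^{-d}$ or $Bt\ge C_0$, a best atom for $R$ will do, by (16).

Otherwise let $h=\varepsilon_0Bt/C_0\le\varepsilon_0$ and $y=X'(s+h)-X'(s)$. By (16), $|X(s+h)-X(s)|_{\mathcal G}\le\delta$, so $E$ contains both $Z(s)$ and $Z(s+h)$. Hence

$$[y]_E\le2^{d+1}C_0s^d,\qquad\|y\|\le C_0h.$$

The second part of (16) implies that $X'\perp X$ along the path. By Taylor's formula and (17),

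$$|\langle X(s),y\rangle|=|\langle X(s)-X(s+h),X'(s+h)\rangle|\ge C_0^{-2}h-C_0^2h^2.$$

Therefore

$$|\langle R,y\rangle|\ge h\big(C_0^{-2}-C_0^2\varepsilon_0-C_0\varepsilon_0\big)\ge\frac h{2C_0^2}.$$

Dividing by $[y]_E$, we get

$$|R|_E\ge\frac{\varepsilon_0B}{2^{d+2}C_0^4}\,ts^{-d}\ge8C_0ts^{-d}$$

when $B$ is large enough. Any $g\in E$ with $a\ge|R|_E/2$ now has the three properties. ∎

*Proof of Theorem 2.2, necessity.* Assume that (5) fails. Given $s_1\ge1$, define

$$s_{m+1}=s_m+t_ms_m^{-2d},\qquad X_m=X(s_m),\qquad v_m=(s_{m+1}-s_m)X'(s_m).$$

Let $\delta_m$ and $E_m$ be those of Lemma 4.1 for $s=s_m$ and $t=t_m$. By Proposition 4.1 this is a guide, and $\|w_m\|\le C_0(s_{m+1}-s_m)^2\le\delta_m^2$.

We have $s_{m+1}^{2d+1}\ge s_m^{2d+1}+t_m$, and hence $s_m^{2d+1}\ge mt_m$. Thus

$$\delta_m^2\le B^2\min\big(s_1^{-2d},\,t_m^{1+q}m^{q-1}\big).$$

By dominated convergence, $\sum\delta_m^2\to0$ as $s_1\to\infty$. Fix $s_1$ such that $6(\sum\delta_m^2)^{1/2}+\sum\delta_m^2\le\varepsilon_0$, and let $R_1=X_1$.

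If $\|R_m-X_m\|\le\varepsilon_0$, Lemma 4.1 supplies a weak greedy step that follows the guide. Lemma 2.1, applied from the first step, then gives $\|R_{m+1}-X_{m+1}\|\le\varepsilon_0$. The construction therefore continues indefinitely, with $\|R_m\|\ge3/4$. ∎

## 5. COMMENTS AND CONSEQUENCES

Reference [4] also asks whether taking a better atom at each step speeds up the approximation. For chirps with a fixed bound on $\kappa$ there is always convergence, but it can be much slower than without chirps.

**PROPOSITION 5.1.** *Consider the partially greedy sequences for $(\mathcal C,\mathcal C^*)$ with $\|R_1\|=1$, $[R_1]_{\mathcal C^*}\le K$ and $\kappa(g_n)\le K$ for all $n$. Let $M(K)$ be the largest index $m$ at which one of them has $\|R_m\|\ge1/2$. Then, for large $K$,*

$$C^{-1}K^{1/4}\le\log M(K)\le CK^{1/4}.$$

*For the same signals, the pure greedy algorithm in $\mathcal C^*$ reaches $\|R_m\|<1/2$ within $CK^2$ steps.*

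*Proof.* By (10), $\|R_n\|^2\le a_n(K+3K^{1/4}A_n)$. Divide by $n$, sum over $K^2<n\le m$, and use (6) and Cauchy–Schwarz. This gives

$$\|R_m\|^2\sum_{K^2<n\le m}\frac1n\le2+6K^{1/4},$$

and the upper bound follows. For the pure greedy algorithm in $\mathcal C^*$, the factor $3K^{1/4}$ is replaced by $1$, which proves the last assertion.

For the lower bound, use the stages of Section 3 with the constant value $r_k=r=(K/(64C_1))^{1/2}$. Start at $m=1$ with $R_1=X_1$, and with the least $k_0$ such that $\alpha^{k_0}\ge r^2$. By (9) and (14), during the first $J$ stages,

$$\|R_m-X_m\|\le C(Jr^{-1/2})^{1/2}+C/r.$$

This is at most $1/4$ for some $J\ge C^{-1}K^{1/4}$. These stages contain at least $\alpha^{J-1}$ steps, and $\|X_m\|\to1$ uniformly as $K\to\infty$.

Finally, $\psi$ is an integral of atoms $W(z)\varphi$ with finite total mass, and $\kappa(e_nD_rW(z)\varphi)=\beta r^2$. Lemma 3.1 and (11) thus give $[X_1]_{\mathcal C^*}\le C(r\alpha^{k_0})^{1/2}\le CK^{3/4}$. It remains to divide the sequence by $\|X_1\|$. ∎

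In computations the sub-dictionary is discrete. Let

$$\mathcal C^\circ=\{D_{2^j}W(k/2,l/2)\varphi:j,k,l\in\mathbb Z\}.$$

At each scale this is a Gabor frame with a Schwartz dual window [6, Chaps. 7 and 13]. Expanding an atom in the frame of the nearest scale gives $\sup_{g\in\mathcal C^*}[g]_{\mathcal C^\circ}<\infty$. Hence (10) persists with another constant. Our divergent sequences satisfy (3) for every subset of $\mathcal C^*$. Theorem 2.1 therefore holds for every $\mathcal D^*$ between $\mathcal C^\circ$ and $\mathcal C^*$.

The problem of [15] is stated in real Hilbert spaces. Theorem 2.2 also holds for the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. The proof of sufficiency is unchanged, and in the divergent example we choose the phases of the atoms so that the coefficients are real. Every Schwartz function is a multiple of an element of the closed convex hull of $\mathcal G_d$. Thus (5) answers that problem for the weak greedy algorithm in $\mathcal G_d$, with nonincreasing weakness sequences.

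## 6. CONCLUSION

The failure of convergence found in [4] occurs in the very pair of dictionaries for which partially greedy algorithms were introduced. A proof of convergence for a particular rule, such as that of [5], must therefore use more than (3). Theorem 2.1 also gives a simple safeguard. Any partially greedy rule becomes convergent if it falls back on the best Gabor atom whenever the proposed chirp has $\kappa>\log^4(m+2)$, and no larger exponent works for all rules.

Both criteria were proved for monotone sequences, and the necessity proofs use the Gaussian window. Other windows, non-monotone sequences, and the criterion for weak greedy algorithms in the multiscale dictionary $\mathcal C^*$ are not settled here.

## REFERENCES

1. M. V. Berry, Quantal phase factors accompanying adiabatic changes, *Proc. Roy. Soc. London Ser. A* **392** (1984), 45–57.
2. D. Blackwell, An analog of the minimax theorem for vector payoffs, *Pacific J. Math.* **6** (1956), 1–8.
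3. G. B. Folland, "Harmonic Analysis in Phase Space," Princeton Univ. Press, Princeton, 1989.
4. R. Gribonval, A counter-example to the general convergence of partially greedy algorithms, *J. Approx. Theory* **111** (2001), 128–138.
5. R. Gribonval, Fast matching pursuit with a multiscale dictionary of Gaussian chirps, *IEEE Trans. Signal Process.* **49** (2001), 994–1001.
6. K. Gröchenig, "Foundations of Time-Frequency Analysis," Birkhäuser, Boston, 2001.
7. G. H. Hardy and J. E. Littlewood, Some problems of Diophantine approximation, II, *Acta Math.* **37** (1914), 193–239.
8. L. Jacques and C. De Vleeschouwer, A geometrical study of matching pursuit parametrization, *IEEE Trans. Signal Process.* **56** (2008), 2835–2848.
9. L. K. Jones, On a conjecture of Huber concerning the convergence of projection pursuit regression, *Ann. Statist.* **15** (1987), 880–882.
10. T. Kato, On the adiabatic theorem of quantum mechanics, *J. Phys. Soc. Japan* **5** (1950), 435–439.
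11. E. Kopecká and A. Paszkiewicz, Strange products of projections, *Israel J. Math.* **219** (2017), 271–286.
12. E. D. Livshitz and V. N. Temlyakov, On convergence of weak greedy algorithms, *Tr. Mat. Inst. Steklova* **232** (2001), 236–247.
13. S. Mallat and Z. Zhang, Matching pursuits with time-frequency dictionaries, *IEEE Trans. Signal Process.* **41** (1993), 3397–3415.
14. M. Novikov, A closed-form convergence criterion for the weak greedy algorithm, arXiv:2606.14467, 2026.
15. A. S. Spivak and V. N. Temlyakov, On weak greedy algorithms, arXiv:2604.26064, 2026.
16. E. M. Stein, "Harmonic Analysis," Princeton Univ. Press, Princeton, 1993.
17. V. N. Temlyakov, Weak greedy algorithms, *Adv. Comput. Math.* **12** (2000), 213–227.
18. V. N. Temlyakov, A criterion for convergence of weak greedy algorithms, *Adv. Comput. Math.* **17** (2002), 269–280.
19. M. Zibulski and Y. Y. Zeevi, Analysis of multiwindow Gabor-type schemes by frame methods, *Appl. Comput. Harmon. Anal.* **4** (1997), 188–221.
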